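\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dif}{d}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\renewcommand{\labelenumi}{\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
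\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[When is myopic reinsurance optimal?]{When is myopic reinsurance optimal?\\ A characterization of Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer minimizes its recursive cost of capital and cannot buy reinsurance on credit. Claims are bounded and independent, income is deterministic, and treaties are priced by a fixed Wang premium principle with a continuous, strictly increasing distortion. Under Value-at-Risk, it is known that an optimal treaty can be chosen without any information on later years. We prove a converse for all law-invariant monetary risk measures with the Fatou property. If such a choice is always possible, then either reinsurance is never worth its price, or it is always optimal to buy the layer that minimizes Value-at-Risk at one fixed level. If the discount factor exceeds an explicit threshold, the risk measure itself must be a Value-at-Risk, even when the insurer may look ahead a fixed number of years. The threshold cannot be lowered. For every discount factor in $(0,1)$, the maximal loss is the only convex risk measure in this class that has a use for reinsurance and gets by with a bounded look-ahead.
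\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Optimal reinsurance, recursive risk measure, myopic policy, forecast horizon, Value-at-Risk

\noindent\textsc{AMS subject classifications:} 91G05, 91G70, 90C40
}

\section{Introduction}

Most of the theory of optimal reinsurance under risk measures concerns a single year. Following \citet{CaiTan2007}, one minimizes the capital required for the retained claims plus the reinsurance premium. Under Value-at-Risk a single layer is optimal for very general premium principles \citep{ChiTan2013}. For distortion risk measures and Wang premiums the solution is explicit, also under a budget constraint \citep{Zhuang2016,Lo2017}. An insurer, however, renews its cover every year. It matters, therefore, whether applying the static solution year after year is optimal.

\citet{Glauner2022} introduced a model in which this question has a precise meaning. There, the capital requirement of each year covers the loss of that year and the cost of capital of all later years. His examples give three partial answers. Without a budget constraint, the static solution stays optimal for positively homogeneous risk measures. If the premium has to be paid from the current surplus, it stays optimal under Value-at-Risk; see also \citet{BauerleGlauner2022} for monotone Markov Decision Processes. Under Expected Shortfall, in contrast, the problem of the first year has a different form from the static one. This leaves open which risk measures admit myopic optimal policies and what these policies can be. The corresponding question for portfolio choice under expected utility goes back to \citet{Mossin1968} and \citet{Hakansson1971}.

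In this paper we determine all myopic optimal policies of the budget-constrained model, up to ties. We allow every law-invariant monetary risk measure $\rho$ with the Fatou property, and assume no convexity, homogeneity or comonotonic additivity. We fix one discount factor $\beta\in(0,1)$ and one Wang premium principle with a continuous, strictly increasing distortion, for instance the expected value principle. Claims are bounded and independent, their laws may vary over time, and income is deterministic. We say that $\rho$ has \emph{forecast horizon} $H$ if the data of $H$ years always suffice to choose an optimal first treaty, and call $\rho$ \emph{myopic} if $H=1$. Leaving aside the case that reinsurance is never worth its price, our results are as follows.
\begin{enumerate}
\item If $\rho$ has a finite forecast horizon, there is a level $\alpha$ such that the layer which minimizes $\VaR_\alpha$ solves every one-year problem for $\rho$. If $\rho$ is myopic, buying this layer in each year is optimal in every model (Theorem \ref{thm:layer}).
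\item Let $K$ be the supremum of the capital relief per unit of premium over all stop-loss treaties. If $\beta K>1$, then $\rho$ has a finite forecast horizon if and only if $\rho=\VaR_\alpha$ for some $\alpha\in(0,1]$ (Theorem \ref{thm:var}). For each $K\in(1,1/\beta)$ there are other myopic risk measures (Example \ref{ex:sharp}).
\item For every $\beta$, no convex risk measure other than the maximal loss has a finite forecast horizon (Corollary \ref{cor:convex}).
\item For distortion risk measures with a continuous distortion function, the static solution already fails in a two-year model with i.i.d.\ claims and constant income (Theorem \ref{thm:iid}).
\end{enumerate}
Thus a capital rule that rewards diversification cannot in general be optimized one year at a time, and the one-year view is tied to Value-at-Risk layers. For $\beta K\le1$ we describe the myopic policies but do not list all risk measures that lead to them. In that range we also leave open whether a finite forecast horizon implies myopia.

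Value-at-Risk is myopic because it commutes with increasing continuous transformations. \citet{Chambers2009} showed that this property characterizes quantiles; see also \citet{Fadina2023}. Other characterizations rest on elicitability \citep{KouPeng2016,LiuWang2021} or surplus invariance \citep{HePeng2018}. These results impose conditions on the values or the acceptance set of $\rho$. Our hypothesis concerns only the minimizers of one family of reinsurance problems, and the only available transformations are the value functions that $\rho$ itself generates. Example \ref{ex:sharp} shows that it does not imply Chambers' axiom in general. We use the familiar idea that financing constraints make the value of capital nonlinear \citep{Froot1993}: a distant year can be designed to raise the marginal value of capital on a short interval of our choice. This lets us test the gradient of $\rho$ one claim size at a time.

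Sections \ref{sec:rm} and \ref{sec:model} set up the model and construct these test functions. Section \ref{sec:margin} studies how the first unit of premium is spent. The optimal treaties are derived in Section \ref{sec:layer}, and the risk measure is identified in Section \ref{sec:var}. Section \ref{sec:iid} treats identically distributed claims, and Section \ref{sec:examples} contains two examples.

\section{Risk measures and premium principles}\label{sec:rm}

We work with bounded random variables on an atomless probability space. Positive values are losses, $S_X(t)=\P(X>t)$, and $X$ is called \emph{simple} if it takes finitely many values. Monotonicity is meant in the weak sense. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The risk measure $\rho:L^\infty\to\R$ is law-invariant, monotone and translation invariant with $\rho(0)=0$. It has the Fatou property: $\rho(X)\le\liminf_n\rho(X_n)$ if the $X_n$ are uniformly bounded and converge to $X$ a.s.
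\item The premium principle is $\pi(X)=\int_0^\infty p(S_X(t))\dif t$ for $X\ge0$. Here $p=(1+\theta)h$, where $\theta\ge0$ and $h:[0,1]\to[0,1]$ is a continuous, strictly increasing bijection.
\item The discount factor $\beta$ lies in $(0,1)$.
\end{enumerate}
\end{assumption}

Both $\rho$ and $\pi$ are Lipschitz for the supremum norm. Moreover, $\pi$ is monotone, positively homogeneous and additive for comonotonic risks. The choice $h=\id$ gives the expected value principle. Part a) holds for every distortion risk measure, given for $X\ge0$ by $\rho_g(X)=\int_0^\infty g(S_X(t))\dif t$, if $g$ is increasing and left-continuous with $g(0)=0$ and $g(1)=1$. Examples are Expected Shortfall $\ES_\alpha$, with $g(s)=\min\{s/(1-\alpha),1\}$, and
\[ \VaR_\alpha(X)=\sup\{t: S_X(t)>1-\alpha\},\qquad \alpha\in(0,1]. \]
We include the maximal loss $\VaR_1=\esssup$ in this family.

A \emph{treaty} is a retained loss function $f:\R_+\to\R_+$ with $f(0)=0$ such that $f$ and $\id-f$ are increasing. The set $\F$ of treaties is compact for locally uniform convergence. For a claim $Y\ge0$, the premium and the \emph{net loss} of $f$ are
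\begin{equation}\label{eq:premium}
\pi_Y(f)=\pi(Y-f(Y))=\int_0^\infty p(S_Y(y))(1-f'(y))\dif y,\qquad X_f=f(Y)+\pi_Y(f),
\end{equation}
cf.\ \citet{Zhuang2016}. So $p(s)$ is the unit price of cover that is triggered with probability $s$. Put $\bar s=p^{-1}(1)\in(0,1]$ and call cover on $\{y:S_Y(y)\ge\bar s\}$ \emph{expensive}. It costs at least as much as it can ever pay. Hence deleting it increases neither the premium nor, in any scenario, the net loss. In particular, $X_f\ge\essinf Y$.

The \emph{one-year problem} with budget $b\ge0$ is to minimize $\rho(X_f)$ over $D_Y(b)=\{f\in\F:\pi_Y(f)\le b\}$.

\begin{definition}\label{def:static}
\begin{enumerate}
\item Reinsurance is \emph{useful} if $\rho(X_f)<\rho(Y)$ for some claim $Y$ and some $f\in\F$.
\item The \emph{leverage} of $\rho$ is
\[ K=\sup\left\{\frac{\rho(Y)-\rho(Y\wedge d)}{\pi((Y-d)^+)}:\ Y\in L^\infty_+,\ d\ge0,\ \P(Y>d)>0\right\}\in(0,\infty]. \]
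\item Let $\alpha\in(1-\bar s,1]$, $v=\VaR_\alpha(Y)$ and $\ell=\sup\{y:S_Y(y)\ge\bar s\}\in[0,v]$. The \emph{$\alpha$-layer} for the budget $b$ cedes $\min\{(Y-d)^+,v-d\}$, where $d\in[\ell,v]$ is determined by
\begin{equation}\label{eq:deductible}
\int_d^v p(S_Y(y))\dif y=\min\Big\{b,\int_\ell^v p(S_Y(y))\dif y\Big\}.
\end{equation}
\end{enumerate}
\end{definition}

Reinsurance is useful if $K>1$. For a distortion risk measure, $K=\sup_{s>0}g(s)/p(s)$. The $\alpha$-layer covers the range where $1-\alpha<S_Y<\bar s$ from the top down until the budget is spent. It solves the one-year problem for $\VaR_\alpha$ \citep[Example 7.1]{Glauner2022}.

\begin{lemma}\label{lem:cont}
The net loss of the $\alpha$-layer depends continuously on $(Y,b)$ with respect to the supremum norm.
\end{lemma}
\begin{proof}
Both $v$ and $\ell$ are $1$-Lipschitz in $Y$. If $(Y_n,b_n)\to(Y,b)$, then $S_{Y_n}\to S_Y$ a.e. By dominated convergence, every accumulation point of the deductibles lies in $[\ell,v]$ and solves \eqref{eq:deductible}. The solution is unique since the integrand is positive below $v$.
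\end{proof}

\section{Dynamic reinsurance model}\label{sec:model}

A \emph{year} is a pair $(Y,z)$ of a claim $Y\in L^\infty_+$ and an income $z\ge0$. The year $(0,0)$ is called \emph{empty}. A \emph{model} is a finite sequence of years $(Y_n,z_n)_{n=1}^N$ with independent claims. An insurer entering the year $(Y,z)$ with surplus $x\in\R$ chooses $f\in D_Y(x^+)$ and leaves it with surplus $x+z-X_f$. Its minimal recursive cost of capital is given by $J_N=0$ and
\begin{equation}\label{eq:bellman}
J_{n-1}(x)=\min_{f\in D_{Y_n}(x^+)}\rho\big(X_f-z_n-x+\beta J_n(x+z_n-X_f)\big),
\end{equation}
and minimizers form an optimal policy \citep[Theorem 4.5]{Glauner2022}. We take \eqref{eq:bellman} as the definition of the problem. The next notion is a uniform version of a classical one from operations research, see \citet{Chand2002}.

\begin{definition}\label{def:horizon}
The risk measure $\rho$ has \emph{forecast horizon} $H\in\N$ if, for all years $(Y_n,z_n)_{n=1}^H$ and every $x\in\R$, there is a treaty that attains the minimum in $J_0(x)$ for every model with $N\ge H$ which begins with these years. It is \emph{myopic} if it has forecast horizon $1$.
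\end{definition}

The \emph{continuation cost} of a sequence of years with initial value function $J$ is $\varphi(t)=t+\beta J(-t)$. For the sequence of length zero it is the identity. Putting the year $(Y,z)$ in front of a sequence turns $\varphi$ into
\[ T_{Y,z}\varphi(t)=t+\beta\min_{f\in D_Y(t^-)}\rho\big(\varphi(X_f+t-z)\big),\qquad t^-=\max\{-t,0\}, \]
and the optimal treaties for that year at surplus $x$ are the minimizers of $\rho(\varphi(X_f-z-x))$ over $D_Y(x^+)$. A riskless year, with $Y\equiv y$, acts by
\begin{equation}\label{eq:riskless}
T_{y,z}\varphi(t)=t+\beta\varphi(t+y-z).
\end{equation}
Put $a_n=1+\beta+\dots+\beta^n$.

\begin{lemma}\label{lem:regular}
Let $\varphi$ be the continuation cost of $n$ years.
\begin{enumerate}
\item The function $\varphi-a_n\id$ is continuous, increasing and bounded. Its total increase, denoted by $\osc\varphi$, satisfies
\[ \osc T_{Y,z}\varphi\le\beta\big(\osc\varphi+a_n(\esssup Y-\essinf Y)\big). \]
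\item If all claims are simple, $\varphi$ is Lipschitz, and hence a bi-Lipschitz bijection of $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $n$. Let $\mu(t)$ be the minimum in the definition of $T_{Y,z}\varphi$. Multiplying the ceded loss by $\lambda\in[0,1]$ multiplies the premium by $\lambda$. Together with the compactness of $\F$, this shows that $b\mapsto D_Y(b)$ is a continuous compact-valued correspondence. By Berge's theorem the minimum is attained and $\mu$ is continuous. For $t<t'$ we have $D_Y(t'^-)\subseteq D_Y(t^-)$, so $\mu(t')\ge\mu(t)+a_n(t'-t)$. Finally,
\[ \varphi(\essinf Y+t-z)\le\mu(t)\le\varphi(\esssup Y+t-z). \]
This proves a). If $Y$ is simple and $s$ is the smallest positive value of $S_Y$, then $Y-f(Y)\le\pi_Y(f)/p(s)$. Scaling the ceded loss down so as to save a premium $\varepsilon$ therefore raises the net loss by at most $\varepsilon/p(s)$. So $\mu$ is Lipschitz if $\varphi$ is.
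\end{proof}

There are two evident sources of myopia. The first is due to \citet{Glauner2022}.

\begin{proposition}\label{prop:sufficient}
The risk measure $\rho$ is myopic if $\rho=\VaR_\alpha$ for some $\alpha\in(0,1]$. It is also myopic if reinsurance is not useful, and then it is optimal never to reinsure.
\end{proposition}
\begin{proof}
The first claim follows from $\VaR_\alpha(\varphi(X))=\varphi(\VaR_\alpha(X))$. For the second, note that $a_nX_f$ is the net loss of a treaty for the claim $a_nY$. Thus $\rho(a_nX_f)\ge\rho(a_nY)$. By induction, all continuation costs are affine and $f=\id$ is optimal.
\end{proof}

Fix $H\in\N$. Let $\Psi$ consist of the continuation costs of all sequences with simple claims that begin with $H-1$ empty years, together with all functions that differ from these by a constant. A \emph{ramp} of width $\omega>0$ and height $W>0$ is an increasing Lipschitz function that equals $0$ on $(-\infty,-\omega]$ and $W$ on $[0,\infty)$.

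\begin{lemma}\label{lem:ramp}
Suppose that reinsurance is useful, and put $a=a_{H+1}$. Then $a\id\in\Psi$. Moreover, there is a sequence of ramps $w$, with widths and heights tending to zero, such that $t\mapsto a(t+w(t+\tau))$ lies in $\Psi$ for every $\tau\in\R$.
\end{lemma}
\begin{proof}
The function $a\id$ belongs to $H+1$ empty years. By uniform approximation, reinsurance is useful for a simple claim $Y$. After deleting expensive cover and subtracting a constant, we may write $Y=\sum_ju_j\1_{A_j}$ with $u_j>0$ and nested events of probabilities $s_j\in(0,1)$. A treaty amounts to ceding $\sum_jc_j\1_{A_j}$ with $0\le c_j\le u_j$. Its one-year cost is
\[ Q(c)=\sum_jp(s_j)c_j+\rho\Big(\sum_j(u_j-c_j)\1_{A_j}\Big). \]
Among the minimizers of $Q$ let $c^*$ have the least premium $b^*$. Then $b^*>0$.

For $\varepsilon\in(0,1)$ let $Y^\varepsilon$ be the claim with coefficients $u-(1-\varepsilon)c^*$. A treaty $c$ for $Y^\varepsilon$ costs $Q((1-\varepsilon)c^*+c)-(1-\varepsilon)b^*$. So $\varepsilon c^*$ is optimal, whereas $c=0$ is not, by the minimality of $b^*$. Hence the value $V(b)$ of the one-year problem for $Y^\varepsilon$ is decreasing in $b$ and constant on $[\varepsilon b^*,\infty)$. Its total decrease $Q((1-\varepsilon)c^*)-Q(c^*)$ is positive and tends to zero with $\varepsilon$.

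Now take $H-1$ empty years, then a riskless year with $y-z=\tau$, and then $(Y^\varepsilon,0)$. By \eqref{eq:riskless} the continuation cost is $at+\beta^{H+1}V((t+\tau)^-)$ up to a constant. It is Lipschitz by Lemma \ref{lem:regular}. Thus $w(t)=\beta^{H+1}\big(V(t^-)-V(\varepsilon b^*)\big)/a$ is as required.
\end{proof}

\section{The first unit of premium}\label{sec:margin}

In this section we assume that reinsurance is useful and that $\rho$ has forecast horizon $H$.

Fix a uniform random variable $U$ on $(0,1)$ and a finite set $\Sigma$ of \emph{levels} $1>s_1>\dots>s_m>0$. Let $C=\{y\in\R^{m+1}:y_0<\dots<y_m\}$. For $y\in\overline C$ and $\psi\in\Psi$ put
\[ [y]=y_0+\sum_{j=1}^m(y_j-y_{j-1})\1\{U<s_j\},\qquad F(y)=\rho([y]),\qquad F_\psi(y)=F(\psi(y)), \]
where $\psi$ acts on each coordinate. Let $e_j=(\1\{k\ge j\})_{k=0}^m$. The function $F$ is Lipschitz, so it is differentiable a.e. It is increasing and satisfies $F(y+te_0)=F(y)+t$. Hence its gradient $q=(q_0,\dots,q_m)$ is a probability vector and is invariant under translations by multiples of $e_0$. We write $G_j=\langle q,e_j\rangle=\sum_{k\ge j}q_k$. The following consequence of Fubini's theorem and continuity will be used several times.
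\begin{itemize}
\item[(M)] If a Lipschitz function has a nonnegative derivative in a direction $e$ a.e.\ on an open convex set, then it increases along every segment of direction $e$ in the closure of that set.
\end{itemize}

Put $p_j=p(s_j)$ for $j\ge1$ and $p_0=1$. The set of \emph{options} is $\Op=\{0\}\cup\{j\ge1:p_j<1\}$. Option $j\ge1$ is cover between $y_{j-1}$ and $y_j$, and we also refer to it by its level $s_j$. Option $0$ is to keep the money as \emph{cash}. Note that $p_j$ is strictly decreasing on $\Op$. For a claim equal to $[y]$ up to a constant, a treaty without expensive cover is an allocation $(b_j)_{j\in\Op}$ of the budget $b$ with
\begin{equation}\label{eq:allocation}
b_j\ge0,\qquad\sum_{j\in\Op}b_j=b,\qquad b_j\le p_j(y_j-y_{j-1})\quad\text{for }j\ge1.
\end{equation}
Up to the same constant, its net loss is $[y+be_0-\sum_jb_je_j/p_j]$. Where $F_\psi$ is differentiable, we define the \emph{score} of option $j$ as $\Lambda_j(\psi,y)=\langle\nabla F_\psi(y),e_j\rangle/p_j$. If $\psi$ is differentiable at each $y_k$ and $F$ is differentiable at $\psi(y)$, then
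\begin{equation}\label{eq:score}
\Lambda_j(\psi,y)=\frac1{p_j}\sum_{k\ge j}\psi'(y_k)\,q_k(\psi(y)).
\end{equation}
This is the case for a.e.\ $y$, because $\psi$ is bi-Lipschitz.

\begin{lemma}\label{lem:common}
For every $y\in C$ there is an option $j(y)$ that has the highest score for every $\psi\in\Psi$ for which $F_\psi$ is differentiable at $y$.
\end{lemma}
\begin{proof}
Let $b>0$ be so small that the upper bounds in \eqref{eq:allocation} are redundant. Take the initial surplus $b$, a first year with claim $[y]+|y_0|+b$ and income $|y_0|$, and $H-1$ empty years. Definition \ref{def:horizon} gives a treaty that is optimal for all $\psi\in\Psi$, and it stays so when its expensive cover is deleted. Hence there is a probability vector $\nu^b$ on $\Op$ that minimizes
\[ \nu\mapsto F_\psi\Big(y+be_0-b\sum_j\nu_je_j/p_j\Big) \]
for all $\psi\in\Psi$ simultaneously. If $F_\psi$ is differentiable at $y$, this expression equals $F_\psi(y)+b(\Lambda_0-\sum_j\nu_j\Lambda_j)+o(b)$, uniformly in $\nu$. So an accumulation point of $\nu^b$ as $b\downarrow0$ maximizes $\sum_j\nu_j\Lambda_j$. It does not depend on $\psi$, and any index in its support can serve as $j(y)$.
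\end{proof}

We record what a ramp does to the scores. Let $w$ be a ramp from Lemma \ref{lem:ramp} with width $\omega$ and height $W$, and choose a point $t$ with $\delta:=w'(t)>0$. Suppose that all gaps $y_j-y_{j-1}$ exceed $\omega$. For $k\in\{0,\dots,m\}$, translate the ramp so that $t$ sits at $y_k$. The resulting $\psi\in\Psi$ has slope $a(1+\delta)$ at $y_k$ and slope $a$ at the other coordinates. Moreover $\psi(y)=ay+\xi^k$, where $\xi^k_i$ equals $0$, $aw(t)$ or $aW$ according as $i<k$, $i=k$ or $i>k$. If $F$ is differentiable at $v=ay+\xi^k$, the scores divided by $a$ are
\begin{equation}\label{eq:bump}
\frac{G_j(v)+\delta\,q_k(v)\1\{j\le k\}}{p_j},\qquad j\in\Op.
\end{equation}

\begin{lemma}\label{lem:winner}
There is an option $j^*$, called the \emph{winner} of $\Sigma$, that is the unique maximizer of $G_j(v)/p_j$ over $\Op$ for a.e.\ $v\in C$.
\end{lemma}
\begin{proof}
At points of differentiability let $M(v)$ be the set of maximizers. Lemma \ref{lem:common} with $\psi=a\id$ gives $j(v/a)\in M(v)$.

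We first exclude ties. Suppose that $M$ equals a fixed set $M_0$ with at least two elements on a set of positive measure. Let $i<i'$ be the two smallest elements of $M_0$ and $l$ the largest. The maximal ratio is at least $G_0/p_0=1$, so $G_i>G_{i'}$ and $G_l>0$. Hence $q_k>0$ for some $k$ with $i\le k<i'$, and $q_{k'}>0$ for some $k'\ge l$. There is a compact set $A\subset C$ of positive measure on which $M=M_0$ and the same $k,k'$ work. Take a ramp so narrow that the gaps of $v/a$ exceed its width for all $v\in A$. Translation is continuous in $L^1$, so if the ramp is also low enough, there is $v\in A$ with $v+\xi^k\in A$ and $v+\xi^{k'}\in A$. Put $y=v/a$, so that $j(y)\in M_0$. In \eqref{eq:bump} for $k$, the only element of $M_0$ whose score is raised is $i$. Thus $j(y)=i$. In \eqref{eq:bump} for $k'$, each $j\in M_0$ gains $\delta q_{k'}/p_j$, which is strictly largest for $j=l$. Thus $j(y)=l$, a contradiction.

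So $M(v)=\{j(v/a)\}$ for a.e.\ $v$. It remains to show that $M$ is a.e.\ constant. Fix $i\in\{1,\dots,m\}$ and a compact subset of $C$. For $v$ in this subset, a sufficiently narrow ramp can be placed strictly between $v_{i-1}/a$ and $v_i/a$. Then all slopes at $y=v/a$ equal $a$, and $\psi(y)=v+aWe_i$. By Lemma \ref{lem:common}, $M(v+aWe_i)=M(v)$ for a.e.\ such $v$. Since $W$ runs through a positive null sequence, the indicator function of each set $\{M=\{j\}\}$ has distributional derivative zero in the direction $e_i$. The same holds for $e_0$. The vectors $e_0,\dots,e_m$ form a basis and $C$ is connected, so these indicator functions are a.e.\ constant.
\end{proof}

From now on we fix one ramp and one point $t$ as above and put $L=a(\omega+W)$. The constants $\delta$ and $L$ do not depend on $\Sigma$.

\begin{lemma}\label{lem:robust}
\begin{enumerate}
\item For each $\psi\in\Psi$, the winner has the highest score at a.e.\ $y\in C$.
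\item For each $k$, the winner maximizes \eqref{eq:bump} at a.e.\ $v$ whose gaps all exceed $L$.
\item Let $\emptyset\ne\Sigma'\subset\Sigma$. If the winner of $\Sigma$ is cash or a level in $\Sigma'$, it is also the winner of $\Sigma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have seen that $j(y)=j^*$ for a.e.\ $y$. This gives a). It also gives b), since the gaps of $y=(v-\xi^k)/a$ exceed $\omega$. By (M), $F$ increases in each direction $e_{j^*}/p_{j^*}-e_j/p_j$, $j\in\Op$, on all of $\overline C$. The closed cone of $\Sigma'$ is the face of $\overline C$ on which the gaps at the other levels vanish. For the options $j$ of $\Sigma'$, these directions are parallel to that face. So $j^*$ is a maximizer for $\Sigma'$ a.e., and c) follows from the uniqueness in Lemma \ref{lem:winner}.
\end{proof}

\section{Optimal treaties under a finite forecast horizon}\label{sec:layer}

We now identify the winners. For $s\in(0,1)$ and $u\ge0$ put
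\[ r_s(u)=\rho(u\1\{U<s\}),\qquad g(s)=\limsup_{u\to\infty}\frac{r_s(u)}u\in[0,1],\qquad\kappa(s)=\frac{g(s)}{p(s)}. \]
The function $g$ is increasing, and $\kappa\le K$. For a distortion risk measure, $g$ is the distortion function.

\begin{lemma}\label{lem:order}
Suppose that reinsurance is useful and that $\rho$ has a finite forecast horizon. Then there is $s_0\in[0,\bar s)$ with the following properties, where $B=(s_0,\bar s)$.
\begin{enumerate}
\item The winner of $\Sigma$ is the smallest level in $\Sigma\cap B$, and it is cash if this set is empty.
\item If $s_0>0$, then $g(s_0+)>g(s_0)$. If $s_0=0$, then $K=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $B$ as the set of $s\in(0,\bar s)$ for which the winner of $\{s\}$ is $s$. By Lemma \ref{lem:robust} c), the winner of $\Sigma$ lies in $\Sigma\cap B$ if this set is nonempty, and is cash otherwise. If $B$ were empty, we would have $G_j\le p_j$ a.e.\ for every $\Sigma$ and $j$. By (M), reinsurance would then be useful for no simple claim, and hence for no claim. So $B\ne\emptyset$.

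\emph{Step 1: $B$ is an interval.} For $s\in B$ we have $r_s'>p(s)$ a.e., and for $s\in(0,\bar s)\setminus B$ we have $r_s'<p(s)$ a.e. Thus $B=\{s\in(0,\bar s):r_s(1)>p(s)\}$, which is open by the Fatou property, and $g\le p$ on $(0,\bar s)\setminus B$. For $s\in B$, Lemma \ref{lem:robust} b) with $\Sigma=\{s\}$ and $k=0$ gives $r_s'/p(s)\ge1+\delta(1-r_s')$ a.e.\ on $(L,\infty)$. Therefore
\begin{equation}\label{eq:gamma}
g(s)\ge\gamma(s):=\frac{(1+\delta)p(s)}{1+\delta p(s)},\qquad s\in B.
\end{equation}
The function $\gamma$ is continuous and exceeds $p$ on $(0,\bar s)$. Suppose that $s<s'<\bar s$ with $s\in B$ and $s'\notin B$. Bisection yields $\sigma_n<\sigma_n'$ with $\sigma_n\in B$, $\sigma_n'\notin B$ and a common limit in $[s,s']$. Then $\gamma(\sigma_n)\le g(\sigma_n)\le g(\sigma'_n)\le p(\sigma_n')$, which is impossible in the limit. So $B=(s_0,\bar s)$ for some $s_0\in[0,\bar s)$. If $s_0>0$, then $g(s_0+)\ge\gamma(s_0)>p(s_0)\ge g(s_0)$.

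\emph{Step 2: two levels.} Let $s<\sigma$ lie in $B$, and take $s_1=\sigma$, $s_2=s$. The function $R(u_1,u_2)=F(0,u_1,u_1+u_2)$ has partial derivatives $G_1,G_2$. Moreover,
\[ r_\sigma(u)\le R(L+u,L)\le r_\sigma(u)+2L,\qquad r_s(u)\le R(L,L+u)\le r_s(u)+2L. \]
Let $\lambda>0$. If $G_1\ge\lambda G_2$ a.e.\ on $(L,\infty)^2$, then (M) gives $R(L+u,L)\ge R(L,L+\lambda u)$, and so $g(\sigma)\ge\lambda g(s)$. The same holds with all inequalities reversed.

If the winner is $\sigma$, Lemma \ref{lem:robust} b) with $k=2$ gives $(G_1+\delta G_2)/p(\sigma)\ge(1+\delta)G_2/p(s)$. Hence
\begin{equation}\label{eq:low}
\kappa(\sigma)\ge\kappa(s)\Big(1+\delta-\delta\frac{p(s)}{p(\sigma)}\Big).
\end{equation}
If the winner is $s$, the choice $k=1$ gives $(G_1+\delta(G_1-G_2))/p(\sigma)\le G_2/p(s)$. Hence
\begin{equation}\label{eq:high}
\kappa(\sigma)\le\kappa(s)\,\frac{1+\delta p(s)/p(\sigma)}{1+\delta}<\kappa(s).
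\end{equation}

\emph{Step 3: the smaller level wins.} Suppose that $s'$ is the winner of $\{s,s'\}$ for some $s<s'$ in $B$. Let $\sigma^*$ be the supremum of those $\sigma\in[s',\bar s)$ that win in $\{s,\sigma\}$. By \eqref{eq:low}, there is a constant $\kappa'>\kappa(s)>1$ with $g(\sigma)\ge\kappa'p(\sigma)$ for all these $\sigma$. As $g\le1$, we have $\sigma^*<\bar s$. For $\sigma>\sigma^*$ we get $g(\sigma)\ge\kappa'p(\sigma^*)$. So $\kappa(\sigma)>\kappa(s)$ for $\sigma$ slightly above $\sigma^*$, which contradicts \eqref{eq:high}. Thus the smaller of two levels in $B$ always wins, and a) follows from Lemma \ref{lem:robust} c).

Finally, \eqref{eq:high} now holds for all $s<\sigma$ in $B$. Halving $p$ within $B$ therefore multiplies $\kappa$ by at least $(1+\delta)/(1+\delta/2)$. If $s_0=0$, this can be repeated indefinitely, and $K=\infty$.
\end{proof}

\begin{theorem}\label{thm:layer}
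Suppose that reinsurance is useful and that $\rho$ has forecast horizon $H$. Then there is $\alpha\in(1-\bar s,1]$ such that the following holds.
\begin{enumerate}
\item The $\alpha$-layer solves the one-year problem for every $Y\in L^\infty_+$ and every budget.
\item If $H=1$, then in every model it is optimal to buy in each year the $\alpha$-layer for the budget $x^+$, where $x$ is the current surplus.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\alpha=1-s_0$. We first show that the $\alpha$-layer minimizes $\rho(\psi(X_f-z-x))$ over $D_Y(x^+)$ for every $\psi\in\Psi$ and every simple claim. Constant claims are trivial, so let $Y=[y]$ with $y\in C$. Give the options distinct numerical ranks. Highest are the levels in $B$, a smaller level ranking higher. Next comes cash, and lowest are the levels $s_j\le s_0$. Call $j\ge1$ \emph{full} if its upper bound in \eqref{eq:allocation} is attained; cash is never full. The $\alpha$-layer is the allocation that fills the options in the order of their rank.

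Among the optimal allocations choose one that maximizes $\sum_j\operatorname{rank}(j)\,b_j$. Suppose it is not the $\alpha$-layer. Then there is an option $j$ with $b_j>0$ and an option of higher rank that is not full. Let $\Sigma'$ consist of the levels at which the net loss still has a positive gap, together with $s_j$ if $j\ge1$. By Lemma \ref{lem:order} a), the winner $i$ of $\Sigma'$ is its option of highest rank. So $i$ ranks above $j$ and is not full. Moving a small amount from $b_j$ to $b_i$ is feasible and keeps the net loss in the closed cone of $\Sigma'$. By Lemma \ref{lem:robust} a) for $\Sigma'$ and by (M), it does not increase the cost. This contradicts the choice of the allocation.

For $\psi=a\id$, claim $Y/a$ and budget $b/a$, we obtain a) for simple claims. If $H=1$, then $\Psi$ contains the continuation costs of all sequences with simple claims, and we obtain b) for models with simple claims.

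In a general model replace each claim $Y$ by $\lfloor kY\rfloor/k$, $k\in\N$. This increases neither the premium nor the net loss of any treaty. By backward induction, the value functions of the rounded model are at most $J_n$. They equal the values of the layer policy in the rounded model. By Lemma \ref{lem:cont} and backward induction, these converge locally uniformly, as $k\to\infty$, to the values of the layer policy in the original model. Hence that policy is optimal, which proves b). The same argument with $N=1$ proves a).
\end{proof}

Together with Proposition \ref{prop:sufficient}, this shows that $\rho$ is myopic if and only if one of the following policies is optimal in all models: never to reinsure, or always to buy the $\alpha$-layer for a fixed $\alpha$.

\section{Characterization of Value-at-Risk}\label{sec:var}

So far, an arbitrarily small variation in the marginal value of capital was enough. To identify $\rho$ itself we need a large one. It is obtained by compounding the leverage over many years.

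\begin{lemma}\label{lem:steep}
If $\beta K>1$, there are $\psi_n\in\Psi$ with $\osc\psi_n\to0$ and $\Lip(\psi_n)\to\infty$.
\end{lemma}
\begin{proof}
Fix $K'\in(1/\beta,K)$. There are a set $\Sigma$ and a point $v\in C$ at which $F$ is differentiable with $q_m(v)>K'p_m$. Indeed, otherwise (M) shows that lowering the top value of a simple claim reduces $\rho$ by at most $K'$ times the premium for doing so. For a constant claim this holds since $K'p(1)\ge1$. Repeating the step gives $\rho(Y)-\rho(Y\wedge d)\le K'\pi((Y-d)^+)$ for all simple $Y$, and then for all $Y$ by approximation. This contradicts $K'<K$.

Let $\varphi$ be the continuation cost of $n$ years with simple claims. Choose $t$ with $\varphi'(t)q_m(v)\ge K'p_m\Lip(\varphi)$. Define $y\in C$ by $y_m=t$ and $\varphi(y)-v\in\R e_0$. Consider the year with claim $[y]+|y_0|$ and income $|y_0|$, and let $T$ be its operator. With surplus zero no cover can be bought, so $T\varphi(0)=\beta F(\varphi(y))$. With a small surplus $b>0$, spending it on the top layer gives
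\[ T\varphi(-b)\le-b+\beta F\big(\varphi(y_0),\dots,\varphi(y_{m-1}),\varphi(t-b/p_m)\big). \]
Subtracting, dividing by $b$ and letting $b\downarrow0$, we find $\Lip(T\varphi)\ge\beta K'\Lip(\varphi)$. Also $a_n(y_m-y_0)\le v_m-v_0$, so $\osc T\varphi\le\beta(\osc\varphi+v_m-v_0)$ by Lemma \ref{lem:regular}.

Starting from the identity, we obtain continuation costs $\varphi_k$ with
\[ \Lip(\varphi_k)\ge(\beta K')^k,\qquad\osc\varphi_k\le\frac{\beta(v_m-v_0)}{1-\beta}. \]
Putting $n\ge H$ empty years in front gives $a_{n-1}\id+\beta^n\varphi_k\in\Psi$. Let $\psi_n$ be this function, with $k$ so large that $\beta^n(\beta K')^k\ge n$.
\end{proof}

\begin{theorem}\label{thm:var}
If $\beta K>1$, the following are equivalent.
\begin{enumerate}
\item $\rho$ has a finite forecast horizon.
\item $\rho$ is myopic.
\item $\rho=\VaR_\alpha$ on $L^\infty$ for some $\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}
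\begin{proof}
By Proposition \ref{prop:sufficient}, it suffices to derive c) from a). Reinsurance is useful since $K>1$, so Lemma \ref{lem:order} applies. Put $\alpha=1-s_0$. Let $\Sigma$ meet $B$, let $j^*\ge1$ be its winner, and fix $k\ne j^*$. We claim that $q_k=0$ a.e.

Take $\psi_n$ from Lemma \ref{lem:steep} and put $\zeta_n=\psi_n'\circ\psi_n^{-1}$. For $v\in C$ let $Z_n(v)=\max_{i\ne k}\zeta_n(v_i)$. We use Lemma \ref{lem:robust} a) and \eqref{eq:score} at $y=\psi_n^{-1}(v)$. If $k<j^*$, comparison with cash gives $\zeta_n(v_k)q_k\le Z_n/p_{j^*}$. If $k>j^*$, then $k$ is an option with $p_k<p_{j^*}$, and comparison with it gives
\[ \frac{\zeta_n(v_k)q_k}{p_k}\le\frac{\zeta_n(v_k)q_k+Z_n}{p_{j^*}}. \]
In both cases there is a constant $c$, independent of $n$, with
\begin{equation}\label{eq:domination}
\zeta_n(v_k)\,q_k(v)\le c\,Z_n(v)\qquad\text{for a.e.\ }v\in C.
\end{equation}
The set $\{\zeta_n\ge\Lip(\psi_n)/2\}$ has positive measure. By Fubini's theorem it contains a point $t_n$ such that \eqref{eq:domination} holds a.e.\ on the slice $\{v\in C:v_k=t_n\}$.

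Let $E_n=\{\zeta_n>2/(1-\beta)\}$. The linear part of $\psi_n$ has slope at most $1/(1-\beta)$, so on $\psi_n^{-1}(E_n)$ it accounts for at most half of $\psi_n'$. Thus the Lebesgue measure of $E_n$ is
\[ \int_{\psi_n^{-1}(E_n)}\psi_n'(t)\dif t\le2\osc\psi_n\to0. \]
Since $q$ is invariant under translations by multiples of $e_0$, we conclude that
\[ q_k(v)\le\frac{4c}{(1-\beta)\Lip(\psi_n)} \]
for a.e.\ $v$ in the slice $\{v_k=0\}$ with $v_i+t_n\notin E_n$ for all $i\ne k$. In each bounded part of this slice, the excluded set has measure tending to zero. Hence $q_k=0$ a.e.\ on the slice, and therefore a.e.\ on $C$.

It follows that $F(y)=y_{j^*}$ on $\overline C$. As $j^*$ is the largest index with $s_j>1-\alpha$, this is $\VaR_\alpha([y])$. Every simple random variable has the law of such a $[y]$, because a level from $B$ can be added with gap zero. By uniform approximation, $\rho=\VaR_\alpha$.
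\end{proof}

The condition on $\beta$ disappears if the premium principle may vary. This gives an exact converse of the myopia of Value-at-Risk.

\begin{corollary}\label{cor:all}
Fix $\beta\in(0,1)$. Then $\rho$ has a finite forecast horizon under every premium principle as in Assumption \ref{ass} b) if and only if $\rho=\VaR_\alpha$ for some $\alpha\in(0,1]$.
\end{corollary}
\begin{proof}
By the Fatou property, $r_s(1)\to1$ as $s\uparrow1$. Fix $s<1$ with $r_s(1)>0$. For $p(u)=u^n$ with large $n$ we have $\beta K\ge\beta r_s(1)/p(s)>1$. Now apply Theorem \ref{thm:var} and Proposition \ref{prop:sufficient}.
\end{proof}

The premium used in this proof lies below the expected value. The next result holds for each fixed premium principle, in particular for the expected value principle with any loading.

\begin{corollary}\label{cor:convex}
Let $\beta\in(0,1)$ be arbitrary and suppose that reinsurance is useful.
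\begin{enumerate}
\item If $\rho$ is convex, it has a finite forecast horizon if and only if $\rho=\esssup$.
\item If $\rho$ is a distortion risk measure with a continuous distortion function, it has no finite forecast horizon.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that $\rho$ has a finite forecast horizon. On an atomless space, law-invariant convex monetary risk measures with the Fatou property preserve the convex order \citep[Theorem 4.3]{BauerleMuller2006}. For $s<\sigma$, the variable $(s/\sigma)\1\{U<\sigma\}$ is a conditional expectation of $\1\{U<s\}$. In case a) we therefore have $r_\sigma(us/\sigma)\le r_s(u)$, and so $g(\sigma)\le(\sigma/s)g(s)$. Thus in both cases $g$ is right-continuous on $(0,1)$. Lemma \ref{lem:order} b) gives $s_0=0$ and $K=\infty$. By the proof of Theorem \ref{thm:var}, $\rho=\VaR_1=\esssup$. This risk measure is myopic, and its distortion function $\1_{(0,1]}$ is not continuous.
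\end{proof}

\section{Identically distributed claims}\label{sec:iid}

The preceding proofs use years with different claim distributions. For distortion risk measures, the layer structure is already forced by two identical years, even if ties in the one-year problem may be broken with knowledge of the whole model.

\begin{theorem}\label{thm:iid}
Let $\rho=\rho_g$ with a left-continuous distortion function $g$, and let reinsurance be useful. Consider two-year models with constant income and i.i.d.\ claims taking at most three values. Suppose that in each of them, and for each initial surplus, some solution of the one-year problem is an optimal first treaty. Then there is $s_0\in[0,\bar s)$ such that
\[ \{g>p\}=(s_0,\bar s),\qquad g/p\text{ is strictly decreasing on }(s_0,\bar s),\qquad g(s_0+)>g(s_0). \]
In particular, $g$ is not continuous, and the $(1-s_0)$-layer solves every one-year problem.
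\end{theorem}
\begin{proof}
Let $\kappa=g/p$ and $B=\{g>p\}$. By \eqref{eq:premium} and its analogue for $\rho_g$,
\begin{equation}\label{eq:linear}
\rho(X_f)=\rho(Y)-\int_0^\infty(g-p)(S_Y(y))(1-f'(y))\dif y.
\end{equation}
So a unit of premium spent at level $s$ lowers the one-year cost by $\kappa(s)-1$. The set $B\subseteq(0,\bar s)$ is nonempty, and it is open since $g$ is lower semicontinuous. For $s,\sigma\in B$ let the claims have the law of $\1\{U<s\}+\1\{U<\sigma\}$. The continuation cost of the second year has slope $1+\beta$ on $(0,\infty)$ and slope $1+\beta\max\{\kappa(s),\kappa(\sigma)\}$ immediately to the left of zero. Put
\[ \delta_s=\frac{\beta(\kappa(s)-1)}{1+\beta}>0. \]

First take $z=0$ and $x=p(s)+p(\sigma)$. The one-year problem is solved only by full cover, which leaves the surplus zero. Retaining a small amount $\varepsilon$ at level $\sigma$ instead leaves the deficit $\varepsilon(\1\{U<\sigma\}-p(\sigma))$. This must not be better, so
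\[ g(\sigma)(1-p(\sigma))\ge(1+\delta_s)(1-g(\sigma))p(\sigma). \]
For fixed $s$, this is \eqref{eq:gamma} with $\delta=\delta_s$, for all $\sigma\in B$. As in Step 1 of Lemma \ref{lem:order}, we get $B=(s_0,\bar s)$, and $g(s_0+)>g(s_0)$ if $s_0>0$.

Next let $s<\sigma$ in $B$ satisfy $\kappa(s)>\kappa(\sigma)$. Take $z=1$ and a small surplus $b>0$. The one-year problem is solved only by spending $b$ at level $s$. The three values of the deficit are then $-1$, $0$ and $1-b/p(s)$. Spending $b$ at level $\sigma$ gives $-1$, $-b/p(\sigma)$ and $1-b/p(\sigma)$. Comparing the two costs yields
\begin{equation}\label{eq:iid}
\kappa(s)\ge\kappa(\sigma)+\delta_s\,\frac{g(\sigma)-g(s)}{p(\sigma)}.
\end{equation}
Suppose that $\kappa(s')\ge\kappa(s)$ for some $s<s'$ in $B$, and let $\sigma^*=\sup\{\sigma\in B:\kappa(\sigma)\ge\kappa(s)\}$. Then $s'\le\sigma^*<\bar s$. For $\sigma\in(\sigma^*,\bar s)$ we have $\kappa(\sigma)<\kappa(s)$ and $g(\sigma)\ge\kappa(s)p(\sigma^*)$. Letting $\sigma\downarrow\sigma^*$ in \eqref{eq:iid} gives $p(\sigma^*)\le p(s)$, a contradiction. So $\kappa$ is strictly decreasing on $B$, and \eqref{eq:iid} holds for all $s<\sigma$ in $B$.

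It remains to exclude $s_0=0=g(0+)$. If $\kappa(0+)<\infty$, let $s\downarrow0$ and then $\sigma\downarrow0$ in \eqref{eq:iid}. This gives $\kappa(0+)\le1$, which is false. If $\kappa(0+)=\infty$, divide \eqref{eq:iid} by $\kappa(s)$ and let $s\downarrow0$. This gives $\kappa(\sigma)\le(1+\beta)/\beta$ for all $\sigma\in B$, which is false as well.

By \eqref{eq:linear}, it is optimal in one year to buy the levels in $B$ in the order of decreasing $\kappa$. This is the $(1-s_0)$-layer.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the threshold in Theorem \ref{thm:var} cannot be lowered.

\begin{example}\label{ex:sharp}
Let $1<K_0<1/\beta$. Put $s_0=p^{-1}(1/K_0)$, $\alpha=1-s_0$ and $\Gamma=1/(1-\beta K_0)$, and choose $0<\eta\le1/(K_0\Gamma)$. Define
\[ \rho(X)=\VaR_\alpha(X)+\eta K_0\,\pi\big((X-\VaR_\alpha(X))^+\big). \]
This is the distortion risk measure with $g=\eta K_0p$ on $[0,s_0]$ and $g=1$ on $(s_0,1]$. It has leverage $K_0$ and is not a Value-at-Risk. Under the expected value principle it equals $(1-\eta)\VaR_\alpha+\eta\ES_\alpha$.

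We show by induction that all continuation costs have slopes in $[1,\Gamma]$ and that the $\alpha$-layer is always optimal. Let $\varphi$ have such slopes and let $v=\VaR_\alpha(Y)$. Suppose that a treaty $f$ spends the premium $b$ on cover above $v$. Deleting this cover without a refund does not change $f(v)$. By the comonotonic additivity of $\pi$, it raises $\rho(\varphi(X_f+t-z))$ by at most $\eta K_0\Gamma b\le b$. The refund then lowers it by at least $b$. So we may assume that there is no cover above $v$. The objective is now
\[ \rho\big(\varphi(\xi+(Y-v)^+)\big),\qquad\xi=\VaR_\alpha(X_f)+t-z. \]
It increases in $\xi$, so the $\alpha$-layer is optimal. Under this treaty, $\xi$ is a function of $t$ with slope $1/p(S_Y(d))\le K_0$ where the budget is positive and binding, and slope $1$ elsewhere. Hence $T_{Y,z}\varphi$ has slopes between $1$ and $1+\beta K_0\Gamma=\Gamma$. Thus $\rho$ is myopic.

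The situation is different for realistic parameters. Under the expected value principle, every mixture of $\VaR_\alpha$ and $\ES_\alpha$ has leverage $1/((1+\theta)(1-\alpha))$. For $\alpha=0.995$, $\theta\le1$ and $\beta\ge0.05$ we get $\beta K\ge5$. By Theorem \ref{thm:var}, any positive weight on Expected Shortfall then rules out a finite forecast horizon.
\end{example}

The second example shows how the one-year solution fails under Expected Shortfall.

\begin{example}\label{ex:es}
Let $\rho=\ES_{0.99}$, $\pi=1.25\,\E$ and $\beta=0.05$. Consider two years with income $1$ and i.i.d.\ claims that take the values $0$, $1$ and $2$ with probabilities $0.98$, $0.019$ and $0.001$. Then $\kappa=80$ for the upper layer and $\kappa=40$ for the lower one. In the one-year problem, a small surplus $b$ is therefore spent on the upper layer.

Expected Shortfall puts the weights $0.9$ and $0.1$ on the claim sizes $1$ and $2$. After a claim of size $2$ the surplus is negative, and the marginal value of capital is $1+\beta=1.05$. After a claim of size $1$, additional capital pays for next year's cover, and its marginal value is $1+80\beta=5$. The scores of cash, the upper layer and the lower layer are thus
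\[ 0.9\cdot5+0.1\cdot1.05=4.605,\qquad\frac{0.1\cdot1.05}{0.00125}=84,\qquad\frac{4.605}{0.025}=184.2. \]
Compared with no reinsurance in the first year, the one-year solution saves $79.395\,b$, while the lower layer saves $179.595\,b$. The insurer gains more than twice as much by protecting its ability to buy cover next year.
\end{example}

\renewcommand{\bibfont}{\small}
\end{document}
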